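\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}

\begin{document}

\title{Nash equilibrium in zero-sum games with two strategic variables, one alien and nearly identical rivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satoh and Tanaka proved that, in a zero-sum game with $n-1$ identical players, the symmetric equilibrium does not depend on which of two strategic variables the remaining player (the alien) uses. We determine when ``identical'' can be weakened to ``nearly identical''. We keep their assumptions of quasi-concavity, quasi-convexity and unique best replies, and take finite-dimensional strategy sets. Start from a game with one alien and finitely many equilibria for each variable. Perturb it so that the $n-1$ players split into types of sizes $k_1,\dots,k_m$, and let $\nu=(n-1)/\gcd(k_1,\dots,k_m)$. 1) If $\nu$ is 1 or a prime power, every sufficiently small perturbation has nearly equal equilibria under the two variables. 2) In every other case there are a smooth game of this kind with scalar strategies, and perturbations converging to it with all derivatives, in which the alien gets 0 in every equilibrium with one variable and at least 1 in every equilibrium with the other. In particular, for such games an arbitrarily slight second alien can destroy the equivalence exactly when $n-1$ is not a prime power. The first case is $n=7$.
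\end{abstract}

\begin{description}
\item[Keywords:] multi-players zero-sum game, two strategic variables, alien, fixed point index, prime power
\item[JEL Classification:] C72
\end{description}

\section{Introduction}

We study an $n$-players zero-sum game in which Player $n$, the \emph{alien}, may use either of two strategic variables, $t_n$ or $s_n$, such as an output or a price. \citet{st} showed that if the other $n-1$ players are identical, the equilibrium in which they act alike is the same for both variables. They also gave an oligopoly with two aliens in which the equivalence fails. There the discrepancy is proportional to a difference of costs, so it is small when the firms are nearly identical. One may therefore expect that nearly identical players always give nearly equivalent equilibria.

Whether this is true depends on arithmetic. Take a game with one alien which satisfies the assumptions of Section \ref{model} and has finitely many equilibria for each variable. Let a small perturbation divide the $n-1$ players into types of sizes $k_1,\dots,k_m$, and put
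\[\nu=\frac{n-1}{\gcd(k_1,\dots,k_m)}.\]
Section \ref{main} contains two results.
\begin{enumerate}
\item If $\nu$ is 1 or a prime power, the perturbed game has an equilibrium for $t_n$ and an equilibrium for $s_n$ which are close to each other.
\item For every other list of sizes there is a counterexample. Its strategies are scalars, and its payoffs are smooth, strictly concave in the own variable and strictly convex in each other variable. However small the perturbation, the alien gets 0 in every equilibrium for $t_n$ and at least 1 in every equilibrium for $s_n$.
\end{enumerate}
Thus six identical rivals can always be split slightly into groups of $3+3$ or $4+2$, but not always into $5+1$. Section \ref{ex} shows that finiteness cannot be dropped from the first result.

Earlier equivalence theorems for three or more players assume exact symmetry. Besides the paper above, see \citet{st3} for three players and \citet{hst} for fully symmetric games. \citet{hefti} uses index theory to separate symmetric from asymmetric equilibria. The special role of prime powers is known in equivariant topology. See \citet{oz} and, closest to our argument, \citet{aka} and \citet{aku}, who apply it to envy-free division. From these works we take the idea of changing a degree by adding orbits of the symmetric group.

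Three further steps are needed here. We show that the alien's choice of variable preserves the index of a symmetric equilibrium among symmetric profiles. We remove an equilibrium while keeping the symmetry within each type, which requires more than a zero degree and produces the greatest common divisor. Finally, we realize the construction in a zero-sum game with the required convexity in both variables.

\section{The model and the preliminary lemmas}\label{model}

Let $n\geq3$ and $k=n-1$. Let $T$ and $S$ be non-empty compact convex subsets of Euclidean spaces. We write $x=(t_1,\dots,t_k)\in T^k$, $y=t_n\in T$ and $s=s_n\in S$. The two variables of the alien are related by $y=Y(x,s)$, where $Y$ is continuous and $Y(x,\cdot):S\to T$ is a bijection for each $x$. The payoffs $u_1(x,y),\dots,u_n(x,y)$ are continuous and sum to zero.

In \emph{Pattern $t$} the alien chooses $y$. In \emph{Pattern $s$} he chooses $s$, and the payoffs are $u_i(x,Y(x,s))$. In both patterns Player $i\leq k$ chooses $x_i$, and the \emph{outcome} is $(x,y)$. Equilibrium means Nash equilibrium in pure strategies. All games in this paper satisfy the following assumption.
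\begin{quote}
In each pattern, each payoff is quasi-concave in the player's own variable and quasi-convex in the variable of each other player, and best replies are unique.
\end{quote}

The group $\Sym$ of permutations of $\{1,\dots,k\}$ acts by $(\pi x)_{\pi(i)}=x_i$. A game is invariant under $\pi$ if $u_{\pi(i)}(\pi x,y)=u_i(x,y)$ for $i\leq k$ and $Y(\pi x,s)=Y(x,s)$. It has \emph{only one alien} if it is invariant under $\Sym$. An equilibrium is \emph{symmetric} if $x_1=\dots=x_k$.

Fix a division of $\{1,\dots,k\}$ into \emph{types} of sizes $k_1,\dots,k_m$. Put $d=\gcd(k_1,\dots,k_m)$ and $\nu=k/d$. Let $H$ be the group of permutations which map each type to itself. A game \emph{respects the types} if it is invariant under $H$.

Games with the same $T$ and $S$ are compared by the uniform distance between their functions $u_1,\dots,u_n,Y$. We call a game $\Gamma$ with only one alien \emph{robust} for the given types if the following holds for every $\varepsilon>0$: each game which respects the types and is close enough to $\Gamma$ has an equilibrium in Pattern $t$ and an equilibrium in Pattern $s$ whose outcomes are within $\varepsilon$ of each other.

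Let $b(x)$ be the best reply of the alien in Pattern $t$. His best reply in Pattern $s$ also leads to $y=b(x)$. Let $R^t_i(x)$ be the best reply of Player $i$ in Pattern $t$ to $x_{-i}$ and to the alien's best reply to $x$. Define $R^s_i(x)$ likewise in Pattern $s$. By the maximum theorem $R^t,R^s:T^k\to T^k$ are continuous. The equilibrium outcomes of a pattern are the pairs $(x,b(x))$ with $x$ a fixed point of its map.

Let $R$ be a continuous self-map of a compact convex set, and $P$ the nearest point projection onto that set. The \emph{index} of an isolated fixed point is the local Brouwer degree of $x-R(P(x))$. If there are finitely many fixed points, their indices sum to 1. If a fixed point has non-zero index, every map uniformly close to $R$ has a fixed point near it \citep{oneill}.

We use three classical results. The first is due to \citet{sion}.
\begin{lemma}\label{sion}
A continuous function $f(a,b)$ on a product of two non-empty compact convex sets, quasi-concave in $a$ and quasi-convex in $b$, satisfies $\max_a\min_bf=\min_b\max_af$.
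\end{lemma}
For the second see \citet[Chapter II]{td} or \citet{kom}. A map is \emph{equivariant} if it commutes with the group action.
\begin{lemma}\label{modp}
Let $p$ be a prime, and let a group of order $p^a$ act orthogonally on a Euclidean space $V$ with fixed subspace $V_0$. Let $B$ be a closed ball centered in $V_0$, and let $F:B\to V$ be continuous, equivariant and non-zero on $\partial B$. Then the degrees of $F$ and of its restriction $B\cap V_0\to V_0$ are congruent modulo $p$.
\end{lemma}
The third is Hopf's extension theorem \citep[Chapter 3]{gp}.
\begin{lemma}\label{hopf}
Let $\Omega$ be a compact connected region with smooth boundary in a Euclidean space of dimension at least 2. Let $X$ be a smooth nowhere zero vector field near $\partial\Omega$ such that $X/|X|$ has total degree zero on $\partial\Omega$. Then some smooth nowhere zero field on $\Omega$ agrees with $X$ near $\partial\Omega$.
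\end{lemma}

In a game with only one alien, $R^t$ and $R^s$ are equivariant. Thus they restrict to self-maps $\rho^t$ and $\rho^s$ of the diagonal $\{(q,\dots,q)\}$, which we identify with $T$. The first assertion of the next lemma is the theorem of \citet{st}. We need the second.

\begin{lemma}\label{index}
In a game with only one alien, $\rho^t$ and $\rho^s$ have the same fixed points. An isolated fixed point has the same index for both maps.
\end{lemma}
\begin{proof}
Write $U(\tau,q,y)=u_1(\tau,q,\dots,q,y)$ and $\underline U(\tau,q)=\min_yU(\tau,q,y)$. By Lemma \ref{sion}, for each $q$ there is $y_q$ with $\max_\tau U(\tau,q,y_q)=\max_\tau\underline U(\tau,q)$. If $\hat\tau$ maximizes $\underline U(\cdot,q)$, then
\[U(\hat\tau,q,y_q)\geq\underline U(\hat\tau,q)=\max_\tau U(\tau,q,y_q).\]
So $\hat\tau$ is the best reply to $(q,\dots,q,y_q)$, and $y_q$ minimizes $U(\hat\tau,q,\cdot)$. In particular $\hat\tau=\hat\tau(q)$ is unique, and hence continuous in $q$.

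Symmetry and the zero-sum property give $kU(q,q,y)=-u_n(q,\dots,q,y)$. Thus $b=b(q,\dots,q)$ is the only minimizer of $U(q,q,\cdot)$. If $\hat\tau(q)=q$, then $y_q=b$, and so $\rho^t(q)=q$. If $\hat\tau(q)\neq q$, then
\[U(\rho^t(q),q,b)\geq U(\hat\tau(q),q,b)\geq\underline U(\hat\tau(q),q)>\underline U(q,q)=U(q,q,b).\]
By quasi-concavity, $q$ is then not on the segment from $\rho^t(q)$ to $\hat\tau(q)$. Therefore all maps in the linear homotopy from $\rho^t$ to $\hat\tau$ have the same fixed points, and the indices of $\rho^t$ and $\hat\tau$ agree.

Since $Y(x,\cdot)$ is a bijection, minimizing over $s$ gives the same function $\underline U$, and so the same map $\hat\tau$. The same argument in Pattern $s$ completes the proof.
\end{proof}

The remaining lemmas prepare the counterexample. A \emph{composition} $\alpha=(\alpha_1,\dots,\alpha_\ell)$ is a list of positive integers, with sum $|\alpha|$. Put
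\[M_\alpha(X_1,X_2,\dots)=\sum_{i_1<\dots<i_\ell}X_{i_1}^{\alpha_1}\cdots X_{i_\ell}^{\alpha_\ell},\qquad M_\emptyset=1.\]
These are the monomial quasi-symmetric functions of \citet{ges}.

A \emph{wall} of $H$ is a hyperplane $x_i=x_j$ in $\R^k$, where $i\neq j$ have the same type. A \emph{face} of $H$ is a non-empty set obtained by prescribing the sign ($+$, $0$ or $-$) of $x_i-x_j$ for all such pairs. It is a convex cone, open in its linear span. The same terms apply to $\Sym$, which is the case of a single type.

For $|\alpha|=k$, let $F_\alpha$ be the set of non-decreasing vectors whose successive groups of equal coordinates have sizes $\alpha_1,\dots,\alpha_\ell$. These sets represent the orbits of faces of $\Sym$. Similarly, the orbits of faces of $H$ are represented by the products $F_\beta=F_{\beta^1}\times\dots\times F_{\beta^m}$, where $\beta=(\beta^1,\dots,\beta^m)$ and $|\beta^a|=k_a$.

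Let $N(\alpha,\beta)$ be the number of distinct rearrangements of a point of $F_\alpha$ which lie in $F_\beta$. Such a rearrangement assigns increasing values, chosen among the $\ell$ values of the point, to the groups of each $\beta^a$, with total multiplicities $\alpha$. The same choices arise when monomials are multiplied. Hence
\begin{equation}
M_{\beta^1}\cdots M_{\beta^m}=\sum_{|\alpha|=k}N(\alpha,\beta)M_\alpha.\label{prod}
\end{equation}

\begin{lemma}\label{arith}
If $\nu$ has two distinct prime factors, there are integers $c_\alpha$, $|\alpha|=k$, such that $c_{(k)}=1$ and
\begin{equation}
\sum_{|\alpha|=k}N(\alpha,\beta)c_\alpha=0\quad\text{for every }\beta.\label{bal}
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ divide $k$ but not $d$, and let $\zeta$ be a primitive $h$-th root of unity. Following the construction of \citet{pro}, let $A_0=(1)$, and let $A_{j+1}$ be the concatenation of the sequences $A_j,\zeta A_j,\dots,\zeta^{h-1}A_j$. We claim that\footnote{For $h=2$, multiplicative functionals which vanish in all odd degrees are the even characters of \citet{abs}.}
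\[M_\gamma(A_j)=0\quad\text{if }|\gamma|\leq j\text{ and }h\nmid|\gamma|.\]
For $j=0$ there is nothing to prove. Assume the claim for $j$, and let $|\gamma|\leq j+1$ with $h\nmid|\gamma|$. We have
\[M_\gamma(A_{j+1})=\sum\prod_{i=0}^{h-1}\zeta^{i|\gamma^i|}M_{\gamma^i}(A_j),\]
where the sum is over the ways of cutting $\gamma$ into consecutive, possibly empty, pieces $\gamma^0,\dots,\gamma^{h-1}$. If at least two pieces are non-empty, all pieces have sum at most $j$, and one of these sums is not divisible by $h$. Such a term vanishes. The other terms add up to $M_\gamma(A_j)\sum_i\zeta^{i|\gamma|}=0$. This proves the claim.

Some $k_a$ is not divisible by $h$, so the left side of (\ref{prod}) vanishes at $A_k$. Thus the numbers $M_\alpha(A_k)\in\mathbb Z[\zeta]$ solve (\ref{bal}). Also $M_{(k)}(A_k)=h^k$, because $A_k$ has $h^k$ entries and each has $k$-th power 1. Taking the coefficient of 1 in the power basis of $\mathbb Z[\zeta]$, we get an integer solution of (\ref{bal}) with $c_{(k)}=h^k$.

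Let $p\neq p'$ be primes dividing $\nu$, and let $h$ and $h'$ be their largest powers dividing $k$. Neither divides $d$. Since $h^k$ and $(h')^k$ are coprime, an integer combination of the two solutions has $c_{(k)}=1$.
\end{proof}

A zero $z$ of a smooth field $\Phi:\R^k\to\R^k$ is \emph{regular} if $D\Phi(z)$ is non-singular. Its \emph{sign} is that of $\det(-D\Phi(z))$. We call $\Phi$ \emph{$H$-admissible} if it is $H$-equivariant, has finitely many zeros, all regular, and satisfies
\begin{equation}
\Phi_i(x)-\Phi_j(x)=x_j-x_i\quad\text{near each wall }x_i=x_j\text{ of }H.\label{wall}
\end{equation}
The next lemma holds for any division into types, and so also for $\Sym$.

\begin{lemma}\label{surg}
Let $\Phi$ be $H$-admissible, $F$ a face of $H$ whose span $V$ has dimension at least 2, and $B$ an open ball centered at 0. Let $\{z^a\}$ be a finite, possibly empty, subset of $F\cap B$. Let $L_a$ be orthogonal maps, equal to the identity on $V^\perp$, such that $\sum_a\det L_a$ is the sum of the signs of the zeros of $\Phi$ in $F\cap B$. Then there is an $H$-admissible $\Phi'$, equal to $\Phi$ outside a compact subset of $B$, such that
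\begin{enumerate}
\item the zeros of $\Phi'$ in $F\cap B$ are the points $z^a$, and $\Phi'(x)=-L_a(x-z^a)$ near $z^a$;
\item outside the $H$-images of $F\cap B$, the two fields have the same zeros and agree near them.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=v+w$ with $v\in V$ and $w\in V^\perp$. By (\ref{wall}), $\Phi(x)+x\in V$ on a neighborhood of $V$. There the $V^\perp$-component of $\Phi$ is $-w$. So the restriction $X$ of $\Phi$ to $F\cap B$ is a field in $V$, whose zeros are regular and have the same signs as for $\Phi$.

Take a smooth convex body in $F\cap B$ whose interior in $V$ contains these zeros and all $z^a$. Remove small balls around the $z^a$. The remainder is connected because $\dim V\geq2$. Prescribe $X$ near its outer boundary and $-L_a(v-z^a)$ on and near the balls. The total degree on its boundary is zero by the hypothesis on the signs. Lemma \ref{hopf} gives a smooth field $X'$ on $F\cap B$ which equals $X$ outside the body, has the prescribed form near each $z^a$, and has no other zeros.

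Let $\omega(v)$ be smooth, compactly supported in $F\cap B$, and equal to 1 on the body. Consider the tube $W=\{v+w:v\in\operatorname{supp}\omega,\ |w|\leq\kappa\}$. For small $\kappa>0$ it lies in $B$ and in the above neighborhood of $V$, it meets only walls containing $V$, and it is disjoint from $\pi W$ whenever $\pi\in H$ and $\pi F\neq F$. Let $\chi(w)$ be smooth and radial, equal to 1 near 0 and supported in $|w|<\kappa$. On $W$ put
\[\Phi'(x)=\bigl(1-\omega(v)\chi(w)\bigr)\Phi(x)+\omega(v)\chi(w)\bigl(X'(v)-w\bigr).\]
An element of $H$ which preserves $F$ fixes $V$ pointwise, so it commutes with this formula. We may therefore extend $\Phi'$ equivariantly to the images of $W$, and put $\Phi'=\Phi$ elsewhere.

On $W$ we still have $\Phi'(x)+x\in V$. This preserves (\ref{wall}), and shows that neither field has a zero in $W$ with $w\neq0$. On $F\cap B$ we have $\Phi'=X'$, and near $z^a$ we have $\Phi'=X'(v)-w=-L_a(x-z^a)$. The assertions follow.
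\end{proof}

For a vector $x\in\R^k$ let $\bar x$ be the mean of its coordinates.

\begin{lemma}\label{field}
Suppose that $\nu$ has two distinct prime factors. There are smooth fields $\Psi^\delta$ on $\R^k$, $0\leq\delta<1$, and a finite set $Z\subset\{x:\frac14<|x|<\frac12,\ \bar x=0\}$ with the following properties.
\begin{enumerate}
\item $\Psi^0$ is $\Sym$-equivariant, each $\Psi^\delta$ is $H$-equivariant, and $\Psi^\delta\to\Psi^0$ uniformly with all derivatives as $\delta\to0$.
\item All $\Psi^\delta$ coincide for $|x|\geq\frac14$, and equal $-x$ for $|x|\geq\frac12$.
\item The set of zeros is $Z\cup\{0\}$ for $\delta=0$, and $Z$ for $\delta>0$.
\item Each $z\in Z$ is regular, and near $z$ the mean of the components of $\Psi^\delta(x)$ is $-\bar x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item We first create zeros. The field $-x$ is $\Sym$-admissible, and its only zero is the origin, of sign $+1$. Take $c_\alpha$ from Lemma \ref{arith}. For $\alpha\neq(k)$ the face $F_\alpha$ has dimension at least 2 and contains a ray on which $\bar x=0$. On this ray choose $|c_\alpha|$ points of norm less than $\frac18$, and give them the sign of $c_\alpha$. Choose $|c_\alpha|$ more points of norm in $(\frac14,\frac12)$, and give them the opposite sign.

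At a chosen point $z$ let $L$ be the identity if the sign is positive, and the reflection in $z^\perp$ if it is negative. Since $\bar z=0$, both maps preserve means. Apply Lemma \ref{surg} to each $F_\alpha$ in turn, with the group $\Sym$ and the ball of radius $\frac12$. We obtain an $\Sym$-admissible field $\Phi^0$. Let $Z$ be the set of its zeros of norm greater than $\frac14$. These zeros have property 4, and all other zeros have norm less than $\frac18$.

\item We next cancel the inner zeros. The field $\Phi^0$ is also $H$-admissible. Since $\nu>1$ we have $m\geq2$, so every face of $H$ has dimension at least 2. The signs of the zeros of norm less than $\frac18$ in $F_\beta$ sum to $\sum_\alpha N(\alpha,\beta)c_\alpha=0$, where the term $\alpha=(k)$ accounts for the origin. Apply Lemma \ref{surg} to each $F_\beta$ in turn, with the group $H$, the ball of radius $\frac18$ and no points $z^a$. We obtain an $H$-equivariant field $\Phi^1$ which equals $\Phi^0$ for $|x|\geq\frac18$ and has no zero with $|x|\leq\frac14$.

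\item Finally we shrink the region where the two fields differ. Put $r_0=\frac3{16}$. Let $\theta$ be a smooth non-decreasing function which is the identity outside $(\frac18,\frac14)$ and is constant near $r_0$. Replace $\Phi^j(x)$ by $\Phi^j(\theta(|x|)x/|x|)$ for $j=0,1$. This keeps the equivariance and the zeros, and makes both fields constant along rays near the sphere $|x|=r_0$.

Put $G_0(x)=\Phi^0(r_0x/|x|)$ for $x\neq0$. Let $G=\Phi^1$ for $|x|\leq r_0$ and $G=G_0$ for $|x|\geq r_0$. Then $G$ is smooth, $H$-equivariant and nowhere zero. Let $\phi:\R^k\to[0,1]$ be smooth and radial, equal to $e^{-1/|x|^2}$ near 0, positive for $x\neq0$, and equal to 1 on a neighborhood of $\{|x|\geq r_0\}$. For $|x|\geq r_0$ put $\Psi^\delta=\Phi^0$. For $|x|\leq r_0$ put
\[\Psi^0(x)=\phi(x)G_0(x),\qquad
\Psi^\delta(x)=\left[\phi(x)+e^{-1/\delta}\bigl(1-\phi(x/\delta)\bigr)\right]G(x/\delta)\quad(\delta>0),\]
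with $\Psi^0(0)=0$. The field $\Psi^0$ is smooth, and all its derivatives vanish at 0. The bracket is positive, so property 3 holds.

The fields $\Psi^\delta$ and $\Psi^0$ differ only for $|x|\leq\delta r_0$. There the bracket and each of its derivatives are $O(\delta^j)$ for every $j$, while each derivative of $G(x/\delta)$ is bounded by a constant times a power of $1/\delta$. This gives the convergence in property 1. The other properties hold by construction.\qedhere
\end{enumerate}
\end{proof}

\section{The main results}\label{main}

We begin with the cases in which the equivalence extends to nearly identical players.

\begin{theorem}\label{t1}
Let $\nu$ be 1 or a prime power. Let $\Gamma$ have only one alien and finitely many equilibria in each pattern. Then $\Gamma$ has a symmetric equilibrium outcome $(x^*,y^*)$ with the following property. For every $\varepsilon>0$, each game which respects the types and is close enough to $\Gamma$ has, in each pattern, an equilibrium outcome within $\varepsilon$ of $(x^*,y^*)$. In particular $\Gamma$ is robust.
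\end{theorem}
\begin{proof}
\begin{enumerate}
\item Write $\nu=p^a$ with $p$ prime and $a\geq0$. The map $\rho^t$ has finitely many fixed points, and their indices sum to 1. So one of them, $q^*$, has an index not divisible by $p$. By Lemma \ref{index} it is a fixed point of $\rho^s$ with the same index. Put $x^*=(q^*,\dots,q^*)$ and $y^*=b(x^*)$.

\item Divide each type into blocks of $d$ players. There are $\nu$ blocks. Identify the profiles which are constant on each block with $T^\nu$. In any game which respects the types, $R^t$ and $R^s$ commute with permutations within blocks, and so map $T^\nu$ into itself.

In $\Gamma$ these restrictions also commute with the cyclic group of order $\nu$ which permutes the blocks. So does the nearest point projection onto $T^\nu$. The fixed set of this group is the diagonal. By Lemma \ref{modp}, the index of $x^*$ for each restriction is congruent modulo $p$ to the index of $q^*$. Hence both indices are non-zero.

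\item Let games $\Gamma^j$ respect the types and converge to $\Gamma$. Their payoffs converge uniformly in both patterns. If $x^j\to x$, every limit point of the corresponding best replies in $\Gamma^j$ is a best reply in $\Gamma$, and the latter is unique. By compactness, the maps $b$, $R^t$ and $R^s$ of $\Gamma^j$ converge uniformly to those of $\Gamma$. By step 2, the maps $R^t$ and $R^s$ of $\Gamma^j$ have fixed points in $T^\nu$ which converge to $x^*$. The associated equilibrium outcomes converge to $(x^*,y^*)$.\qedhere
\end{enumerate}
\end{proof}

In all other cases the equivalence can fail even approximately, and even for payoffs.

\begin{theorem}\label{t2}
Suppose that $\nu$ has two distinct prime factors. There are $\delta_0>0$ and games $\Gamma^\delta$, $0\leq\delta\leq\delta_0$, with $T=S=[-1,1]$ and a common smooth $Y$, which have the following properties.
\begin{enumerate}
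\item The payoffs are smooth. In both patterns each payoff has a negative second derivative in the player's own variable and a positive second derivative in each other variable.
\item $\Gamma^0$ has only one alien, and each $\Gamma^\delta$ respects the types. As $\delta\to0$, the payoffs of $\Gamma^\delta$ converge to those of $\Gamma^0$ uniformly with all derivatives.
\item Each $\Gamma^\delta$, including $\Gamma^0$, has finitely many equilibria in each pattern.
\item For every $\delta>0$, Player $n$ gets 0 in every equilibrium of Pattern $t$, and at least 1 in every equilibrium of Pattern $s$.
\end{enumerate}
In particular $\Gamma^0$ is not robust.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item We define the payoffs. Let $\Psi=\Psi^\delta$ be as in Lemma \ref{field}. Choose $\delta_0$ so that these fields and their first two derivatives are bounded on $T^k$ uniformly in $\delta\leq\delta_0$. For a parameter $\varepsilon>0$ put
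\[\xi_i=x_i-\bar x,\qquad\mu=\frac1k\sum_j\Psi_j(x),\qquad\psi_i=\Psi_i(x)-\mu,\qquad r=y-\bar x-\varepsilon\mu,\]
\[e_i=\xi_i^2-\frac1k\sum_j\xi_j^2-2(k-2)\bar x\xi_i,\qquad C=2(k-2)+\frac4{k(k-1)}.\]
The payoffs are
\begin{equation}
u_n=2\bar x^2-r^2,\qquad u_i=-\frac{u_n}k+e_i+Cy\xi_i-\varepsilon(k-1)Cr\psi_i\quad(i\leq k).\label{pay}
\end{equation}
Since $\sum_i\xi_i=\sum_i\psi_i=\sum_ie_i=0$, the game is zero-sum. The payoffs inherit symmetry and convergence from the fields.

Write $\partial_i=\partial/\partial x_i$. From $\partial_i\xi_i=(k-1)/k$ and $\partial_i\sum_j\xi_j^2=2\xi_i$ we get
\begin{equation}
\partial_ie_i=-\frac{2(k-1)(k-2)}k\bar x,\qquad\partial_j^2e_i=\frac{2(k-2)}{k^2}\quad(j\neq i).\label{de}
\end{equation}
Thus at $\varepsilon=0$, for distinct $i,j\leq k$,
\[\partial_y^2u_n=-2,\qquad\partial_i^2u_n=\frac2{k^2},\qquad\partial_y^2u_i=\frac2k,\]
\[\partial_i^2u_i=-\frac2{k^3}-\frac{2(k-1)(k-2)}{k^2}<0,\qquad\partial_j^2u_i=-\frac2{k^3}+\frac{2(k-2)}{k^2}>0.\]
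These signs hold for all $k\geq3$. They persist for small $\varepsilon$, uniformly in $\delta$.

\item Consider Pattern $t$. For small $\varepsilon$ we have $|\bar x+\varepsilon\mu|<1$ on $T^k$, because $\mu=-\bar x$ for $|x|\geq\frac12$ and $|\bar x|\leq\frac12$ otherwise. So the best reply of Player $n$ is given by $r=0$, and his payoff in any equilibrium is $2\bar x^2$.

Let $D_i^t(x)$ be the value of $\partial_iu_i$ at $r=0$, and put
\[\lambda=\frac{k-1}kC=\frac{2(k-1)(k-2)}k+\frac4{k^2}.\]
By (\ref{pay}) and (\ref{de}),
\begin{align}
D_i^t(x)&=\lambda(y-\bar x)+\varepsilon\lambda(1+\varepsilon k\,\partial_i\mu)\psi_i\notag\\
&=\varepsilon\lambda\left[\mu+(1+\varepsilon k\,\partial_i\mu)\psi_i\right].\label{dt}
\end{align}
Hence $D^t=\varepsilon\lambda Q(x)\Psi(x)$ for a smooth matrix $Q=I+O(\varepsilon)$. Fix $\varepsilon<\frac12$ so small that the preceding requirements hold and $Q$ is invertible on $T^k$ for all $\delta\leq\delta_0$. Then $D^t$ has the same zeros as $\Psi$, and those in $Z$ are regular.

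If $x_i=\pm1$, then $\Psi=-x$ near $x$, and (\ref{dt}) becomes
\[D_i^t(x)=-\varepsilon\lambda\left[(1-\varepsilon)x_i+\varepsilon\bar x\right].\]
This has the sign opposite to $x_i$, so Player $i$ gains by moving inward. By concavity, the equilibria therefore correspond exactly to the zeros of $D^t$. These form $Z\cup\{0\}$ for $\delta=0$, and $Z$ for $\delta>0$. In all of them $\bar x=0$, and so $u_n=0$.

\item We now define the second variable. Let $\sigma(x)$ be smooth and radial, supported in $\frac14<|x|<\frac12$, and equal to $|x|^2/2$ near $Z$. For $\eta>0$ put
\[Y(x,s)=s+\eta(1-s^2)\sigma(x).\]
For small $\eta$, $Y(x,\cdot)$ is an increasing diffeomorphism of $[-1,1]$. As $\eta\to0$, $u_i(x,Y(x,s))$ converges to $u_i(x,s)$ with two derivatives, uniformly in $\delta$. So for small $\eta$ the signs in step 1 also hold in Pattern $s$. This proves properties 1 and 2.

\item In Pattern $s$ the best reply $s=s(x)$ of Player $n$ again gives $r=0$, and $|s(x)|<1$. The derivative of the payoff of Player $i$ in his own variable, with $s$ held at this value, is
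\begin{equation}
D_i^s(x)=D_i^t(x)+\eta C\bigl(1-s(x)^2\bigr)\,\partial_i\sigma\,\left[\xi_i-\varepsilon(k-1)\psi_i\right].\label{ds}
\end{equation}
Outside the shell $\frac14\leq|x|\leq\frac12$ we have $D^s=D^t$. So the equilibria again correspond to the zeros of $D^s$, and the only zero outside the shell is $x=0$ when $\delta=0$.

On the shell neither field depends on $\delta$, and $D^s\to D^t$ with first derivatives as $\eta\to0$. The zeros of $D^t$ there are regular and interior. By the implicit function theorem and compactness, for small $\eta$ the field $D^s$ has exactly one zero near each $z\in Z$ and no other zero in the shell. Call this finite set $Z'$. It does not depend on $\delta$.

Near $z\in Z$ we have $\mu=-\bar x$ and $\partial_i\sigma=x_i$. Summing (\ref{ds}) over $i$ at a point of $Z'$ gives
\[\varepsilon\lambda k\,\bar x=\eta C\bigl(1-s(x)^2\bigr)\sum_ix_i\left[\xi_i-\varepsilon(k-1)\psi_i\right].\]
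At $x=z$ the last sum equals $|z|^2>0$. So, after fixing $\eta$ small enough, we have $\bar x>0$ at every point of $Z'$. Thus $\min_{x\in Z'}2\bar x^2$ is positive and independent of $\delta$. Dividing all payoffs by this number, we obtain properties 3 and 4.

Finally, the functions $u_n$ have a common Lipschitz constant. So the equilibrium outcomes of the two patterns stay a fixed distance apart as $\delta\downarrow0$, and $\Gamma^0$ is not robust.\qedhere
\end{enumerate}
\end{proof}

A single additional alien corresponds to the sizes $n-2$ and 1, for which $\nu=n-1$. Combining the theorems, we get

\begin{corollary}
All games with only one alien and finitely many equilibria in each pattern are robust for given types if and only if $\nu$ is 1 or a prime power. They are all robust to a second alien if and only if $n-1$ is a prime power, and in that case they are robust for every division into types.
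\end{corollary}

The second theorem of \citet{st} concerns the case where the other players choose $s_i$'s. Theorem \ref{t1} applies to it after renaming the variables. Theorem \ref{t2} applies as it stands, with $s_i=t_i$ for $i\leq k$.

\section{Various examples}\label{ex}

\begin{enumerate}
\item \emph{Seven players.} For $3\leq n\leq6$, Theorem \ref{t1} covers every division into types. For $n=7$ it covers the divisions $6$, $3+3$, $4+2$ and $2+2+2$, and Theorem \ref{t2} covers all the others.

For $5+1$ there is a small solution of (\ref{bal}). Every product in (\ref{prod}) contains the factor $M_{(1)}$, which vanishes at $(1,-1)$ and at $(1,\zeta,\zeta^2)$, where $\zeta$ is a primitive cube root of unity. Take the coefficient of 1 in $M_\alpha(1,\zeta,\zeta^2)-M_\alpha(1,-1)$ with respect to the basis $1,\zeta$. This gives
\[c_{(6)}=1,\quad c_{(5,1)}=0,\quad c_{(4,2)}=-3,\quad c_{(3,3)}=4,\quad c_{(2,4)}=-2,\quad c_{(1,5)}=-1.\]
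For three parts, $c_\alpha$ is $1$, $0$ or $-1$ according as $\alpha_2+2\alpha_3$ is $0$, $1$ or $2$ modulo 3. All other $c_\alpha$ are zero.

\item \emph{Thirteen players.} The divisions $6+6$, $8+4$ and $9+3$ have $\nu=2,3,4$, so Theorem \ref{t1} applies. The divisions $7+5$, $10+2$ and $11+1$ have $\nu=12,6,12$, so Theorem \ref{t2} applies. Thus the answer is not monotone in the number of players who become different.

\item \emph{Unique equilibria.} Suppose that a game with only one alien has a unique equilibrium in each pattern. It is symmetric, it is common to the two patterns by Lemma \ref{index}, and it has index 1 for $R^t$ and $R^s$ on $T^k$. Step 3 in the proof of Theorem \ref{t1}, applied on $T^k$, shows that the game is robust for all types and all $n$.

The same argument works whenever some symmetric equilibrium is isolated and has non-zero index in both patterns. So the limit game in Theorem \ref{t2} is necessarily degenerate. Its symmetric equilibrium $x=0$ is common to both patterns, as \citet{st} require, but it disappears under the perturbation.

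\item \emph{A continuum of equilibria.} Finiteness cannot be dropped from Theorem \ref{t1} when $n\geq4$ and there are at least two types. Choose $z\neq0$ constant on each type, with $\bar z=0$ and $|z_i|\leq\frac12$. Use the payoffs (\ref{pay}) with $\Psi(x)=z-x$, and put $Y(x,s)=s-\eta(1-s^2)\bar x$ for a fixed small $\eta>0$. For small $\varepsilon$ these games satisfy our assumption and respect the types. As $\varepsilon\to0$ they converge to a game with only one alien, in which every $(x,\bar x)$ is an equilibrium of Pattern $t$.

By (\ref{dt}), $D_i^t=\varepsilon\lambda[(1-\varepsilon)(z_i-x_i)-\varepsilon\bar x]$. For small $\varepsilon>0$ this field points inward on the boundary, and the only equilibrium of Pattern $t$ has $x=z$. In Pattern $s$ of the limit game,
\[D_i^s=-\frac{\eta C}k(1-s^2)\xi_i.\]
If $x$ is not on the diagonal, then $|\bar x|<1$ and $|s|<1$, so a player with the largest $x_i$ gains by lowering it. Since limits of equilibria are equilibria, all equilibria of Pattern $s$ approach the diagonal as $\varepsilon\to0$. They stay away from $z$, and the limit game is not robust.
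\end{enumerate}

\section{Concluding Remarks}

For finite-dimensional games with finitely many equilibria, we have found exactly how far the one-alien equivalence extends to nearly identical players. It always survives a small division into types when $(n-1)/\gcd(k_1,\dots,k_m)$ has at most one prime factor. In all other cases smoothness, strict concavity and convexity, and scalar strategies do not give any bound on the alien's gain from changing his variable which tends to zero with the differences among his rivals. The counterexample uses functions which are smooth but not analytic. We do not know whether it can be given with a polynomial limit game.

\end{document}
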